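\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Asymptotic Cost of Multiple-Output Channel Simulation for Non-Increasing Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple-output channel simulation, an encoder who knows a distribution $P$ sends one prefix-free codeword, from which a decoder must generate $n$ i.i.d. samples with law exactly $P$, without common randomness. For bounded non-increasing pdfs over $[0,\infty)$ with $\PP(X>x)\le cx^{-\lambda}$ and $\lambda>1$, Choi and Li achieved expected length $O(n^{\max(1/2,1/\lambda)}\log n)$. We lower this to $O(n^{1/3})$ for every $\lambda>0$, and then find the first-order asymptotics. Consider the non-increasing pdfs $f$ that obey a bound on $f(0)$ and a continuous tail bound decaying at least as fast as a power law. If these constraints are strictly feasible, the minimax expected length is $(\kappa+o(1))\,n^{1/3}\sup_f\int(f'^2/f)^{1/3}$. The constant $\kappa$ does not depend on the class. We characterize it by a Gaussian problem, but do not evaluate it. With unlimited common randomness, the same formula holds with another constant $\kappa_0$, and we prove that $\kappa>1.19\,\kappa_0$.
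\end{abstract}

\section{Introduction}

In channel simulation, an encoder sees the input of a channel and sends a message that lets a decoder sample the output. For many uses of a memoryless channel with unlimited common randomness, the optimal rate is the capacity \cite{bennett}. Cuff \cite{cuff} found the trade-off between communication and common randomness, in which the rate without common randomness is Wyner's common information \cite{wyner}. In the one-shot problem with common randomness, exact simulation costs the capacity plus at most a logarithmic term \cite{harsha,sfrl}. Exact simulation without common randomness was studied in \cite{kumar,yutan,li2017,li2018}, and its rate for jointly Gaussian sources was recently determined by Yu \cite{yu}. See \cite{survey} for a survey.

Choi and Li \cite{choili} introduced the multiple-output problem. A class $\cP$ and an integer $n$ are fixed. Given $P\in\cP$, the encoder sends a prefix-free codeword $W$, and the decoder must output a sample of $P^{\otimes n}$. Each party has only private randomness. Let $L_n(\cP)$ be the infimum over all schemes of $\sup_{P\in\cP}\E(L(W))$, where $L(W)$ is the length of $W$. Let $L_n^{\mathrm{cr}}(\cP)$ be the same quantity when unlimited common randomness is allowed.

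The main result of Choi and Li \cite[Theorem 11]{choili} concerns a non-increasing pdf $f$ over $[0,\infty)$ with $\PP(X>x)\le cx^{-\lambda}$, where $c,\lambda>1$. With $B=\max(f(0),1)$, their scheme achieves
\begin{equation}
\E(L(W))\le\frac{418c(\lambda+1)\sqrt B}{\min(\lambda-1,1)}\max(n^{1/\lambda},\sqrt n)\log(\sqrt{nB}+1).\label{eq:old}
\end{equation}
They left open the questions of lower bounds and of common randomness. We know of no published improvement of (\ref{eq:old}). Later work of Kobus, Tung and G\"und\"uz \cite{kobus} treats finite alphabets with common randomness.

In this paper, we improve (\ref{eq:old}) and answer both questions for non-increasing pdfs. For any $B,c,\lambda>0$ and any $n$, the class with $f(0)\le B$ and $\PP(X>x)\le cx^{-\lambda}$ satisfies
\begin{equation}
L_n(\cP)\lesssim n^{1/3}\left(\log(2+Bc^{1/\lambda})+\frac1\lambda\right)^{2/3},\label{eq:new}
\end{equation}
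where $\lesssim$ hides an absolute constant (Theorem \ref{thm:finite}). Our main result, Theorem \ref{thm:main}, identifies the limit. Let
\[
J(f)=\int_{\{f>0\}}\left(\frac{f'(x)^2}{f(x)}\right)^{1/3}dx,\qquad J^*=\sup_{f\in\cP}J(f),
\]
where $f'$ is the almost everywhere derivative. There are universal constants $\kappa,\kappa_0\in(0,\infty)$ such that
\begin{equation}
\lim_{n\to\infty}\frac{L_n(\cP)}{n^{1/3}}=\kappa J^*,\qquad\lim_{n\to\infty}\frac{L_n^{\mathrm{cr}}(\cP)}{n^{1/3}}=\kappa_0J^*,\qquad\frac{\kappa}{\kappa_0}\ge\frac34\cdot4^{1/3}>1.19.\label{eq:main}
\end{equation}
This holds for the power law class whenever $cB^\lambda>\lambda^\lambda/(1+\lambda)^{1+\lambda}$. (The class is empty when $cB^\lambda$ is below this threshold.) It also holds for the other strictly feasible tail bounds of Definition \ref{def:adm}, which include the non-increasing pdfs over $[0,1]$ with $f(0)\le B$, for $B>1$. For these classes, common randomness leaves the growth rate unchanged but strictly lowers the leading constant.

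The exponent $1/3$ is familiar from the estimation of monotone densities \cite{birge} and the universal compression of monotone sources \cite{shamir}. The relation between capacity and metric entropy \cite{yangbarron} suggests it as the order of $L_n^{\mathrm{cr}}$. These results do not supply an exact sampler without common randomness. The scheme in \cite{choili} cuts the region under $f$ into dyadic rectangles and reports the number of samples in each. We instead hide the samples of small rectangles in the random fluctuations of a background that the decoder generates by itself, so that most rectangles need no message.

Several of our tools are borrowed. The dyadic decomposition is due to Li and El Gamal \cite{li2017,li2018}. Making an approximate simulation exact by mixing in a residual is the method of \cite{kumar,yutan}. We also use Poisson sampling as in \cite{acharya}, adaptive bisection as in \cite{birman}, and geometrically growing intervals as in Birg\'e's work \cite{birge}. The passage to a Gaussian model with mean $2\sqrt{nf}$ is guided by asymptotic equivalence theory \cite{nussbaum,brown}. That theory allows an error in total variation, so we prove the exact reductions that we need.

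Section \ref{sec:poi} treats a single Poisson variable. Sections \ref{sec:unit} and \ref{sec:half} give schemes over $[0,1]$ and $[0,\infty)$. Section \ref{sec:gauss} defines and compares $\kappa$ and $\kappa_0$, and Section \ref{sec:limit} proves the limits in (\ref{eq:main}).

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $x^+=\max(x,0)$. The total variation of a function $r$ over $\mathbb R$ is $V(r)$. A dyadic interval of level $j\ge0$ has the form $[a2^{-j},(a+1)2^{-j})$ with $a\in\mathbb Z$. Monotone functions are finite and defined at every point, including endpoints.

\section{$P$ is a Poisson distribution}\label{sec:poi}

This section gives a scheme for $\Poi(b+\mu)$, where the decoder knows $b$ but not $\mu$. When $\mu$ is much smaller than $\sqrt b$, it uses far less than one bit, so we first set up a way to count fractions of a bit.

\begin{defn}[Cost of a scheme]
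A \emph{weight} is a function $\pi\ge0$ on a countable set of messages with $\sum_w\pi(w)\le1$. A \emph{scheme} for a family of distributions $\cA=\{P_\theta\}$ consists of a weight $\pi$, decoder distributions $Q_w$, and encoder pmfs $q(\cdot|\theta)$ such that $P_\theta=\sum_wq(w|\theta)Q_w$ for all $\theta$. Its \emph{cost} at $\theta$ is $\sum_wq(w|\theta)\log(1/\pi(w))$. Let $\ell(\cA)$ be the infimum over all schemes of the supremum of the cost over $\theta$.
\end{defn}

Write $\cP^{[n]}=\{P^{\otimes n}:P\in\cP\}$. Kraft's inequality gives
\begin{equation}
\ell(\cP^{[n]})\le L_n(\cP)\le\ell(\cP^{[n]})+1.\label{eq:kraft}
\end{equation}
When messages are concatenated, we multiply their weights, so their costs add. The weight used for a message may depend on earlier messages. We may concatenate infinitely many messages if each has a designated \emph{silent} value and almost surely all but finitely many are silent, since such sequences form a countable set. An integer $z\ge0$ is sent with weight $1/((z+1)(z+2))$, at a cost of at most $2\log(z+2)$.

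We use the following form of the dyadic decomposition of \cite{li2017,li2018}.

\begin{lem}\label{lem:dyadic}
There is a weight $\pi_0$ on the dyadic intervals with the following property. Every $r:\mathbb R\to[0,\infty)$ with $V(r)<\infty$ and $\int r=\epsilon<\infty$ can be written almost everywhere as $\sum_Ic_I\one_I/|I|$, where $c_I\ge0$ and, for every $\eta\in(0,1/2]$,
\[
\sum_Ic_I\log\frac1{\pi_0(I)}\lesssim\epsilon\log\frac1\eta+\eta\left(V(r)+\int|x|r(x)dx\right).
\]
\end{lem}
\begin{IEEEproof}
For $I\subseteq[m,m+1)$ of level $j$, where $m\in\mathbb Z$, let $\pi_0(I)=4^{-j}(1+|m|)^{-2}/6$. These numbers sum to less than $1$. Let $r_j$ equal $\inf_Ir$ on each interval $I$ of level $j$, and let $r_{-1}=0$. Then $r_j-r_{j-1}$ is nonnegative and constant on such an $I$. Define $c_I$ as its integral over $I$.

Since $\int(r-r_j)\le2^{-j}V(r)$, this decomposes $r$. Moreover,
\[
\sum_Ic_I\,\mathrm{level}(I)=\sum_{j\ge0}\int(r-r_j)\le\sum_{j\ge0}\min(\epsilon,2^{-j}V(r))\le\epsilon\left\lceil\log\frac1\eta\right\rceil+2\eta V(r).
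\]
For $x\in[m,m+1)$, we have $\log(1+|m|)\le\log(2+|x|)\le\log(2/\eta)+\eta|x|$. Integrating this against $r$ completes the proof.
\end{IEEEproof}

\begin{defn}[Correction scheme]
Fix $\eta\in(0,1/2]$. Suppose the decoder holds a sample with pdf $\tilde p$. The encoder does not see the sample, but knows $\tilde p$, a target pdf $p$, and $\epsilon\in[0,1]$ with $p\ge(1-\epsilon)\tilde p$. Both pdfs have bounded variation.
\begin{enumerate}
\item Encoder: Apply Lemma \ref{lem:dyadic} to $r=p-(1-\epsilon)\tilde p$. With probability $1-\epsilon$, send the silent message, which has weight $1-\eta$. With probability $c_I$, send $I$, which has weight $\eta\pi_0(I)$.
\item Decoder: If the message is silent, output the sample already held. If it is $I$, output a uniform point of $I$.
\end{enumerate}
\end{defn}

The output has pdf exactly $p$. Neither the weight nor the decoding rule depends on $p$, $\tilde p$ or $\epsilon$. By Lemma \ref{lem:dyadic}, the cost is
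\begin{equation}
\lesssim(\epsilon+\eta)\log\frac1\eta+\eta\left(V(p)+V(\tilde p)+\int|x|p(x)dx\right).\label{eq:corr}
\end{equation}

\begin{thm}\label{thm:poi}
For every $b\ge0$ and $\eta\in(0,1/2]$, there is a scheme for $\{\Poi(b+\mu):\mu\ge0\}$ whose cost at $\mu$ is
\[
\lesssim\left(\eta+\frac{\mu}{\sqrt{1+b}}\right)\log^2\frac1\eta,
\]
and in which every non-silent message has weight at most $1/2$.
\end{thm}
\begin{IEEEproof}
Let $\sigma=\sqrt{1+b}$, $\xi=\mu/\sigma$ and $M=\sqrt{2\ln(1/\eta)}>1$. Let $p_\mu$ be the pdf of $(N+U-b)/\sigma$, where $N\sim\Poi(b+\mu)$ and $U$ is independent and uniform over $[0,1)$. This variable determines $N$, so it suffices to simulate $p_\mu$.

Let $\tilde p$ be $p_0$ conditioned on $N\ge b-M\sigma$. The decoder can sample $\tilde p$ by itself. By the Poisson tail bound $\PP(N<b-x)\le e^{-x^2/(2b)}$, the conditioning event has probability at least $1-\eta$. (For $b=0$ it is certain.)

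On this event, consider the likelihood ratio $p_\mu/p_0=e^{-\mu}(1+\mu/b)^N$, read as $e^{-\mu}$ when $b=0$. If $b\le1$, it is at least $1-\mu\ge1-\sqrt2\xi$. If $b>1$, then $b\ge\sigma^2/2$, and $x-x^2/2\le\ln(1+x)\le x$ gives
\[
\ln\frac{p_\mu}{p_0}\ge-\mu+(b-M\sigma)\ln\left(1+\frac\mu b\right)\ge-\frac{\mu^2}{2b}-\frac{M\sigma\mu}{b}\ge-\xi^2-2M\xi.
\]
In both cases the ratio is at least $1-(1+2M)\xi$, this being trivial for $\xi>1$. Hence $p_\mu\ge(1-\epsilon)\tilde p$ with $\epsilon=\min(1,\eta+(1+2M)\xi)$.

The Poisson pmf with mean $\nu$ is unimodal, and its maximum is $\lesssim(1+\nu)^{-1/2}$. Therefore $V(p_\mu)+V(\tilde p)\lesssim1$. Also, $\int|x|p_\mu\le(\mu+\sqrt{b+\mu}+1)/\sigma\lesssim1+\xi$. The result follows from (\ref{eq:corr}).
\end{IEEEproof}

\section{$P$ has a non-increasing pdf over $[0,1]$}\label{sec:unit}

We now build a scheme over a bounded interval. Let $\Pi(\rho)$ be the law of the Poisson process with intensity $\rho$, and let $\Pi(\nu\cP)=\{\Pi(\nu f):f\in\cP\}$. If $\rho$ is a sum of intensities, we can simulate the summands independently and superpose them. The next lemma returns from Poisson processes to a fixed number of samples, even though the encoder may not know how many points the decoder generates.

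\begin{lem}\label{lem:depoi}
Let $\nu=n+n^{2/3}$ and $\beta_n=\PP(\Poi(\nu)\ge n)$. Then $\beta_n\to1$, $\inf_n\beta_n>0$, and $\ell(\cP^{[n]})\le\ell(\Pi(\nu\cP))/\beta_n$.
\end{lem}
\begin{IEEEproof}
The claims about $\beta_n$ follow from Chebyshev's inequality and $\beta_n>0$. Take a scheme for $\Pi(\nu\cP)$, and let $\mathcal E$ be the event that there are at least $n$ points. It has probability $\beta_n$ for every $f$. Keep the weight, replace $Q_w$ by $Q_w(\cdot|\mathcal E)$, and replace $q(w|f)$ by $q(w|f)Q_w(\mathcal E)/\beta_n$. The cost grows by a factor of at most $1/\beta_n$, and the output has law $\Pi(\nu f)$ conditioned on $\mathcal E$. Drawing $n$ of its points at random without replacement gives an i.i.d. sample from $f$.
\end{IEEEproof}

For a non-increasing $\rho$ over $[0,1]$, let $\rho_j$ be the step function whose value on each dyadic interval of level $j$ is the value of $\rho$ at the right endpoint. A known background makes the remainder $\rho-\rho_j$ cheap to simulate.

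\begin{lem}\label{lem:fine}
For every $b\ge0$ and integer $j_0\ge0$, there is a scheme that simulates $\Pi(b+\rho-\rho_{j_0})$ over $[0,1)$, for every non-increasing $\rho$, with cost
\[
\lesssim2^{-j_0/3}\left(1+\frac{\rho(0)-\rho(1)}{\sqrt{1+b}}\right).
\]
\end{lem}
\begin{IEEEproof}
Let $\Delta=\rho(0)-\rho(1)$. For $j>j_0$, let $w_j=1/((j-j_0)(j-j_0+1))\ge1/(2j^2)$. These numbers sum to $1$, so almost everywhere
\[
b+\rho-\rho_{j_0}=\sum_{j>j_0}(w_jb+\rho_j-\rho_{j-1}).
\]
The $j$-th summand is constant on each interval $I$ of level $j$. Its integral over $I$ is $b_j+\mu_I$, where $b_j=w_j2^{-j}b$, $\mu_I\ge0$ and $\sum_I\mu_I\le2^{-j}\Delta$.

For each such $I$, simulate $\Poi(b_j+\mu_I)$ by Theorem \ref{thm:poi} with $\eta=4^{-j}$, and place that many independent uniform points in $I$. Since $1+b_j\ge w_j2^{-j}(1+b)$, the total cost is
\[
\lesssim\sum_{j>j_0}j^2\left(2^{-j}+\frac{2^{-j}\Delta}{\sqrt{1+b_j}}\right)\lesssim\left(1+\frac\Delta{\sqrt{1+b}}\right)\sum_{j>j_0}j^32^{-j/2}.
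\]
This gives the bound. Each non-silent message costs at least one bit, so almost surely there are finitely many of them.
\end{IEEEproof}

For a non-increasing intensity $\rho$ and an interval $I=[x,y)$, define
\[
u(I)=\sqrt{|I|\rho(y)},\qquad v(I)=\sqrt{|I|\rho(x)}-u(I).
\]
The \emph{rescaled intensity} of $I$ is $\tilde\rho(t)=|I|\rho(x+t|I|)$ for $t\in[0,1]$. It decreases from $(u(I)+v(I))^2$ to $u(I)^2$, and simulating it is equivalent to simulating $\rho$ over $I$. We can thus state the scheme for any bounded interval $I_*$.

\begin{defn}[Bisection scheme]\label{def:tree}
Suppose the decoder knows a number within distance $1$ of $u(I_*)$.
\begin{enumerate}
\item Encoder:
\begin{enumerate}
\item Starting from $I_*$, bisect every interval $I$ with $v(I)>1$. Describe the resulting tree with one bit per node.
\item Send $z(I)=\lfloor u(I)\rfloor$ for every node. The root needs two bits. For a child $I'$ of $I$, send the integer $z(I')-\lfloor z(I)/\sqrt2\rfloor$.
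\item For each leaf $I$, let $z=z(I)$ and split the rescaled intensity as
\[
\tilde\rho=\left(\frac{z^2}2+\tilde\rho-\tilde\rho(1)\right)+\left(\frac{z^2}2+\big(u(I)^2-z^2\big)\right).
\]
Encode the first part by Lemma \ref{lem:fine} with $j_0=0$. Encode the number of points of the second, constant, part by Theorem \ref{thm:poi} with $\eta=1/2$. In both cases take $b=z^2/2$.
\end{enumerate}
\item Decoder: Recover the tree and the integers $z(I)$. Generate both parts in every leaf, and output all the points.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:unit}
For a non-increasing intensity $\rho$, the bisection scheme simulates $\Pi(\rho)$ over $I_*=[x,y)$ with cost $\lesssim(1+v(I_*))^{2/3}$. If the decoder has no information about $u(I_*)$, a cost $\lesssim(1+|I_*|\rho(x))^{1/3}$ suffices. In particular, $L_n\lesssim(nB)^{1/3}$ for the non-increasing pdfs over $[0,1]$ with $f(0)\le B$.
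\end{thm}
\begin{IEEEproof}
Let $v=v(I_*)$. By telescoping, the values $v(I)$ at depth $j$ sum to at most $2^{-j/2}v$, so the tree is finite. Since internal nodes have $v(I)>1$, and by the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{I\text{ internal}}\sqrt{v(I)}\le\sum_{j\ge0}\min\left(2^{-j/2}v,\;2^{j/4}\sqrt v\right)\lesssim v^{2/3}.\label{eq:tree}
\end{equation}
For the last step, split the sum at $2^j=v^{2/3}$. In particular, there are $\lesssim1+v^{2/3}$ nodes.

A child $I'$ of $I$ satisfies $u(I)\le\sqrt2\,u(I')\le u(I)+v(I)$. The integer sent for it therefore lies in $[0,2+v(I)]$, and costs $\lesssim\sqrt{v(I)}$. So (\ref{eq:tree}) bounds the cost of steps a) and b).

At a leaf, $z^2\le\tilde\rho\le(z+2)^2$. Both $\tilde\rho(0)-\tilde\rho(1)$ and $u(I)^2-z^2$ are then at most $4z+4\lesssim\sqrt{1+z^2/2}$, so each leaf costs $\lesssim1$. This proves the first claim. For the second, send $\lfloor u(I_*)\rfloor$ first, and note that $u(I_*)+v(I_*)=\sqrt{|I_*|\rho(x)}$. The last claim follows from Lemma \ref{lem:depoi} and (\ref{eq:kraft}).
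\end{IEEEproof}

\section{$P$ has a non-increasing pdf over $[0,\infty)$}\label{sec:half}

To cover $[0,\infty)$, we run the bisection scheme on intervals of doubling length. Fix $m,x_0>0$ and an integer $K\ge1$. Consider the non-increasing intensities $\rho$ with
\begin{equation}
x_0\rho(0)\le m,\qquad\int_0^\infty\rho\le m,\qquad\int_{x_02^{iK}}^\infty\rho\le m2^{-i}\quad\text{for all integers }i\ge1.\label{eq:env}
\end{equation}

\begin{defn}\label{def:half}
Let $E_0=[0,x_0)$ and $E_j=[x_02^{j-1},x_02^j)$ for $j\ge1$. Let $m_j=|E_j|\rho(\inf E_j)$. For $i\ge0$, group $i$ consists of the indices $iK\le j<(i+1)K$. Let $a_i=16m2^{-i}/K$ and $\eta_i=\min(a_i,1)/2$. Each index in group $i$ receives a flag \emph{silent}, \emph{heavy} or \emph{light}, with respective weights $1-\eta_i$, $\eta_i/2$ and $\eta_i/2$.
\begin{enumerate}
\item Encoder, for each $j$:
\begin{enumerate}
\item If $m_j\ge1$, send \emph{heavy}, and encode $\rho$ over $E_j$ by the second part of Theorem \ref{thm:unit}.
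\item If $m_j<1$, apply Lemma \ref{lem:dyadic} to the rescaled intensity of $E_j$, extended by zero outside $[0,1)$. Form a list containing $\Poi(c_I)$ copies of each $I$, independently. If it is empty, send \emph{silent}. Otherwise send \emph{light}, the length of the list, and its entries with weight $\pi_0$.
\end{enumerate}
\item Decoder: Run the bisection decoder for each heavy index. For each light index $j$, draw a uniform point from every entry of the list and map it to $E_j$. Output all the points.
\end{enumerate}
\end{defn}

This scheme gives the following improvement of (\ref{eq:old}).

\begin{thm}\label{thm:finite}
Let $B,c,\lambda>0$. Let $\cP$ be a class of non-increasing pdfs over $[0,\infty)$ with $f(0)\le B$ and $\PP(X>x)\le cx^{-\lambda}$ for all $x>0$. Then, for all $n\ge1$,
\[
L_n(\cP)\lesssim n^{1/3}\left(\log(2+Bc^{1/\lambda})+\frac1\lambda\right)^{2/3}.
\]
\end{thm}

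We first bound the cost for Poisson processes.

\begin{lem}\label{lem:half}
Under (\ref{eq:env}), the scheme of Definition \ref{def:half} simulates $\Pi(\rho)$ with cost $\lesssim m^{1/3}K^{2/3}$.
\end{lem}
\begin{IEEEproof}
Exactness follows by superposition. We have $m_0,m_1\le m$, and $m_j\le2\int_{E_{j-1}}\rho$ for $j\ge2$. Hence $\sum_jm_j\le4m$. If $j$ is in group $i\ge3$, then $E_{j-1}\subseteq[x_02^{(i-2)K},\infty)$, so the $m_j$ of this group sum to at most $8m2^{-i}$. Thus the $m_j$ of group $i$ sum to at most $Ka_i$ for every $i\ge0$.

Apart from its flag, index $j$ costs $\lesssim m_j^{1/3}$. For $m_j\ge1$, this is Theorem \ref{thm:unit}. For $m_j<1$, the rescaled intensity has integral at most $m_j$ and variation at most $2m_j$. The list then has expected length at most $m_j$, and Lemma \ref{lem:dyadic} with $\eta=1/2$ gives cost $\lesssim m_j\le m_j^{1/3}$. By concavity, these costs sum to $\lesssim Ka_i^{1/3}$ over group $i$.

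Index $j$ is non-silent with probability at most $\min(m_j,1)$. So group $i$ has at most $2K\eta_i$ non-silent flags in expectation, which is summable in $i$. Its flags cost $\lesssim K\eta_i\log(2/\eta_i)\lesssim Ka_i^{1/3}$. Finally, $\sum_iKa_i^{1/3}\lesssim m^{1/3}K^{2/3}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:finite}]
Let $m=\nu=n+n^{2/3}$, $x_0=1/B$ and $K=\lceil(\log(Bc^{1/\lambda}))^++1/\lambda\rceil$. For $i\ge1$, we have $\PP(X>x_02^{iK})\le cB^\lambda2^{-iK\lambda}\le2^{-i}$. So $\rho=\nu f$ satisfies (\ref{eq:env}). Apply Lemma \ref{lem:half}, Lemma \ref{lem:depoi} and (\ref{eq:kraft}).
\end{IEEEproof}

When $B,c\ge1$, the decoder need not know the parameters in advance. The encoder can round $B$ up to a power of two and send $\log B$ and $K$, at an extra cost $\lesssim\log(K+2)$. Also, taking $c=\lambda=1$ improves the bound over $[0,1]$ to $L_n\lesssim n^{1/3}\log^{2/3}(2+B)$. The corresponding bound in \cite[Theorem 8]{choili} is $92\sqrt{nB}\log(\sqrt{nB}+1)$.

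\section{$P$ is a Gaussian distribution with non-increasing means}\label{sec:gauss}

This section studies the Gaussian problem that determines the leading constants. We treat the cost and the capacity together.

\begin{defn}[Capacity and reductions]
The \emph{capacity} $\sC(\cA)$ of $\cA=\{P_\theta\}$ is the supremum of $I(\theta;X)$ over finitely supported priors, where $X\sim P_\theta$ given $\theta$.

We say that $\cA$ \emph{reduces to} $\cB=\{P'_\phi\}$ \emph{with overhead} $r$ if there are a map $\theta\mapsto\phi(\theta)$, a message $W\sim q(\cdot|\theta)$ of cost at most $r$ under a fixed weight, and a randomized decoding rule with the following property. For every $\theta$, if $Y\sim P'_{\phi(\theta)}$ is independent of $W$, then the rule maps $(W,Y)$ to an exact sample of $P_\theta$.
\end{defn}

Let $\cA\times\cB=\{P_\theta\otimes P'_\phi\}$, where the two parameters vary separately, and define $\cA^N$ likewise. Reductions can be applied to the factors of a product, and their overheads add.

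\begin{lem}\label{lem:rules}
We have $\sC\le\ell$. For both $\Phi=\ell$ and $\Phi=\sC$:
\begin{enumerate}
\item If $\cA$ reduces to $\cB$ with overhead $r$, then $\Phi(\cA)\le\Phi(\cB)+r$.
\item $\Phi(\cA\times\cB)\le\Phi(\cA)+\Phi(\cB)$.
\item $\Phi(\bigcup_z\cA_z)\le\sup_z\big(\Phi(\cA_z)+\log(1/\pi(z))\big)$ for any weight $\pi$.
\item $\Phi(\cP^{[n]})\le\Phi(\Pi(\nu\cP))/\beta_n$, with $\nu,\beta_n$ as in Lemma \ref{lem:depoi}.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
For $\ell$, the first three claims follow by concatenating messages, and the fourth is Lemma \ref{lem:depoi}.

Under any prior, the entropy of a message is at most its average cost. This gives $\sC\le\ell$. The first three claims for $\sC$ follow, respectively, from
\begin{align*}
I(\theta;X)&\le I(\theta;Y)+H(W),\\
I(\theta,\phi;X,Y)&\le I(\theta;X)+I(\phi;Y),\\
I(\theta;X)&\le H(z)+I(\theta;X|z),
\end{align*}
where in the last line $z=z(\theta)$ indexes a subfamily containing $P_\theta$. For the fourth, the number $S$ of points of $\Pi(\nu f)$ is independent of $f$. The information about $f$ in the process is therefore $\sum_s\PP(S=s)I(f;X_1,\ldots,X_s)\ge\beta_nI(f;X_1,\ldots,X_n)$.
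\end{IEEEproof}

\begin{defn}[The constants]\label{def:kappa}
For an integer $k\ge1$ and $\tau>0$, let
\[
\Gamma_{k,\tau}=\{\mathcal N(\theta,\mathrm{Id}_k):\tau\ge\theta_1\ge\cdots\ge\theta_k\ge0\}.
\]
For $\Phi\in\{\ell,\sC\}$, define
\[
\bar\Phi(\Gamma_{k,\tau})=\lim_{N\to\infty}\frac{\Phi(\Gamma_{k,\tau}^N)}N=\inf_N\frac{\Phi(\Gamma_{k,\tau}^N)}N,\qquad\kappa_\Phi=\sup_{k,\tau}\frac{\bar\Phi(\Gamma_{k,\tau})}{(k\tau^2)^{1/3}}.
\]
We write $\kappa=\kappa_\ell$ and $\kappa_0=\kappa_{\sC}$.
\end{defn}

Lemma \ref{lem:dyadic}, applied to each coordinate, shows that $\Phi(\Gamma_{k,\tau})<\infty$. The limit exists and equals the infimum by subadditivity. Product priors show that $\bar{\sC}(\Gamma_{k,\tau})=\sC(\Gamma_{k,\tau})>0$, so $\kappa\ge\kappa_0>0$. Finiteness of $\kappa$ is proved in Section \ref{sec:limit}.

The next theorem separates the two constants. Mean squared error arguments have been used to bound Wyner's common information of jointly Gaussian variables \cite{xu}. Here the input law is arbitrary, and we use the fact that an exact scheme provides an unbiased estimate of the mean.

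\begin{thm}\label{thm:gap}
For all $k,\tau$, we have $\bar\ell(\Gamma_{k,\tau})\ge\frac34\sC(\Gamma_{k,2\tau})$. Consequently, $\kappa\ge\frac34\cdot4^{1/3}\kappa_0$.
\end{thm}
\begin{IEEEproof}
We use nats in this proof. Take a scheme of finite cost for $\Gamma_{k,\tau}^N$, and a finitely supported prior on the mean vector $\theta$. Let $W$ be the message and $X$ the output. Let $\mu_w$ be the mean of $Q_w$. It exists for every message of positive probability, since $Q_w$ is then dominated by a multiple of a Gaussian law. Exactness gives $\E(\mu_W|\theta)=\theta$. Let $d=\E\|\mu_W-\theta\|^2$.

Since $D(Q_w\|\mathcal N(\theta,\mathrm{Id}))=D(Q_w\|\mathcal N(\mu_w,\mathrm{Id}))+\|\mu_w-\theta\|^2/2$, we have $I(W;X|\theta)\ge d/2$. Hence
\begin{equation}
H(W)\ge I(\theta;W)+I(W;X|\theta)\ge I(\theta;W)+d/2.\label{eq:HW}
\end{equation}

Let $Y_s=\sqrt s\,\theta+G$, where $G$ is a standard Gaussian vector independent of $(\theta,W)$. The I-MMSE relation \cite{guo} states that, for any input with finite second moment,
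\[
I(\theta;Y_t)=\frac12\int_0^te(s)ds,\qquad e(s)=\E\|\E(\theta|Y_s)-\theta\|^2.
\]
Given $\theta$, the errors $\mu_W-\theta$ and $\E(\theta|Y_s)-\theta$ are independent, and the first has mean zero. They are therefore orthogonal, and the estimate $(\mu_W+\E(\theta|Y_s))/2$ has mean squared error $(d+e(s))/4$. Applying the I-MMSE relation conditionally on $W$,
\[
I(\theta;Y_4|W)\le\frac12\int_0^4\frac{d+e(s)}4ds=\frac d2+\frac14I(\theta;Y_4).
\]
Together with $I(\theta;Y_4)\le I(\theta;W)+I(\theta;Y_4|W)$ and (\ref{eq:HW}), this gives $H(W)\ge\frac34I(\theta;2\theta+G)$.

Taking the supremum over priors, we get $\ell(\Gamma_{k,\tau}^N)\ge\frac34\sC(\Gamma_{k,2\tau}^N)$, which proves the first claim. The second follows on dividing by $(k\tau^2)^{1/3}=4^{-1/3}(k(2\tau)^2)^{1/3}$.
\end{IEEEproof}

We next show that Poisson and Gaussian samples can be converted into each other exactly, with vanishing overhead.

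\begin{lem}\label{lem:equiv}
Fix $\tau>0$. The families $\{\Poi(a+\theta\sqrt a):\theta\in[0,\tau]\}$ and $\{\mathcal N(\theta,1):\theta\in[0,\tau]\}$ reduce to each other, with $\phi(\theta)=\theta$ and with overheads that tend to $0$ as $a\to\infty$.
\end{lem}
\begin{IEEEproof}
Replace the Poisson variable $N$ by $(N+U-a)/\sqrt a$, with $U$ independent and uniform over $[0,1)$. The decoder can pass between these two variables unaided. Let $p_\theta$ be the target pdf and $p'_\theta$ the available pdf, for either direction of the reduction.

By Stirling's formula, $p'_\theta(x)/p_\theta(x)\to1$ as $a\to\infty$, uniformly for $\theta\in[0,\tau]$ and $x$ in any bounded set. There is a constant $C_\tau$ such that, for all large $a$, both pdfs have variation and first absolute moment at most $C_\tau$, and are at least $1/C_\tau$ over $[0,1]$.

Fix $\epsilon\in(0,1/2]$, and let $M=\max(1,2C_\tau^2/\epsilon)$. Given $Y\sim p'_\theta$, the decoder keeps $Y$ if $|Y|\le M$, and otherwise replaces it by a uniform point of $[0,1]$. The result has pdf
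\[
\tilde p_\theta=p'_\theta\one_{[-M,M]}+\PP(|Y|>M)\one_{[0,1]}.
\]
For large $a$, the first term is at most $(1+\epsilon/2)p_\theta$. By Markov's inequality, the second is at most $(\epsilon/2)p_\theta$. Hence $p_\theta\ge(1-\epsilon)\tilde p_\theta$. By (\ref{eq:corr}), the correction scheme with $\eta=\epsilon$ costs $O(\epsilon\log(1/\epsilon))$, with a constant depending only on $\tau$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{IEEEproof}

\section{The limit of the expected codeword length}\label{sec:limit}

We now determine the first-order asymptotics for classes given by a height bound and a tail bound.

\begin{defn}\label{def:adm}
Let $B>0$, and let $T:[0,\infty)\to[0,\infty)$ be continuous. Let $\cP(B,T)$ be the class of non-increasing pdfs over $[0,\infty)$ with $f(0)\le B$ and $\int_x^\infty f\le T(x)$ for all $x\ge0$. The pair $(B,T)$ is \emph{admissible} if $T(x)\le cx^{-\lambda}$ for some $c,\lambda>0$ and all $x>0$, and
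\[
T(x)>1-Bx\qquad\text{for }0\le x\le1/B.
\]
\end{defn}

The last condition is strict feasibility: the weak inequality is necessary for the class to be nonempty. The power law class corresponds to $T(x)=\min(2,cx^{-\lambda})$, which is admissible exactly when $cB^\lambda>\lambda^\lambda/(1+\lambda)^{1+\lambda}$. The class over $[0,1]$ corresponds to $T(x)=2(1-x)^+$, which is admissible for $B>1$. The exponential bound $T(x)=ce^{-\lambda x}$ is admissible, for instance, when $c>1$ and $B\ge\lambda>0$.

\begin{thm}\label{thm:main}
The constants of Definition \ref{def:kappa} are positive and finite. Let $(B,T)$ be admissible, $\cP=\cP(B,T)$ and $J^*=\sup_{f\in\cP}J(f)$. Then $0<J^*<\infty$, and
\[
\lim_{n\to\infty}\frac{L_n(\cP)}{n^{1/3}}=\kappa J^*,\qquad\lim_{n\to\infty}\frac{L^{\mathrm{cr}}_n(\cP)}{n^{1/3}}=\kappa_0J^*.
\]
In particular, $L_n(\cP)/L_n^{\mathrm{cr}}(\cP)$ has the same limit for all admissible pairs, and this limit is at least $\frac34\cdot4^{1/3}>1.19$.
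\end{thm}

The proof uses three lemmas. In them, $\cP$ is as in the theorem, $\Phi$ is either $\ell$ or $\sC$, and $g=2\sqrt f$, so that $J(f)=\int_0^\infty|g'|^{2/3}$. We begin with the lower bound.

\begin{lem}\label{lem:lower}
We have $\liminf_nn^{-1/3}\Phi(\cP^{[n]})\ge\kappa_\Phi J^*$. Moreover, $\kappa_\Phi<\infty$ and $0<J^*<\infty$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: leaving room in the constraints.} Call $f$ \emph{interior} if $f\in\cP((1-\delta)B,(1-\delta)T)$ for some $\delta\in(0,1)$. In that case, every non-increasing pdf bounded by $f/(1-\delta)$ belongs to $\cP$. By admissibility and continuity of $T$, the uniform pdf $f_0$ over $[0,1/B']$ is interior for $B'$ slightly below $B$. A small linear tilt of $f_0$ then shows that $J^*>0$.

For any $f\in\cP$, the mixture $f_\epsilon=(1-\epsilon)f+\epsilon f_0$ is interior, and $\liminf_{\epsilon\to0}J(f_\epsilon)\ge J(f)$ by Fatou's lemma. So it suffices to prove the lower bound $\kappa_\Phi J(f)$ for an interior $f$ with $J(f)>0$. Fix such an $f$ and its $\delta$. Also fix $0<J'<J(f)$, $0<\epsilon<\delta$, and $k,\tau$.

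\emph{Step 2: a piecewise linear minorant.} Take $R$ with $f(R)>0$ and an integer $M$, and let $h=R/(M+1)$. Define $\tilde g$ over $[0,Mh]$ by linear interpolation of the values $\tilde g(ih)=g((i+1)h)$, $0\le i\le M$. Let $\varphi=\tilde g^2/4$ over $[0,Mh]$, and $\varphi=0$ elsewhere. Then $\varphi\le f$, and $\varphi\ge f(R)>0$ over $[0,Mh]$.

Let $d_i=\tilde g(ih)-\tilde g((i+1)h)$ for $0\le i<M$. By monotonicity and H\"older's inequality, we can choose $R$ and then $M$ so that
\[
\int\varphi\ge\int_{2h}^Rf>1-\epsilon,\qquad\sum_i(hd_i^2)^{1/3}\ge\int_h^R|g'|^{2/3}>J'.
\]

\emph{Step 3: a product family inside $\cP$.} Let $\nu=(1-\epsilon)n$, with $n$ large. Divide each $[ih,(i+1)h)$ with $d_i>0$ into
\[
N_i=\left\lfloor\left(\frac{\nu hd_i^2}{k\tau^2}\right)^{1/3}\right\rfloor
\]
equal blocks, and each block into $k$ bins of width $w=h/(kN_i)$. The total number $N$ of blocks is $O(n^{1/3})$, and is at least $J'(\nu/(k\tau^2))^{1/3}-M$.

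For a given block, let $a$ be the value of $\nu w\varphi$ at its right endpoint. At its left endpoint, $\sqrt{\nu w\varphi}$ exceeds $\sqrt a$ by $\sqrt{\nu w}\,d_i/(2N_i)\ge\tau/2$. Hence $\nu w\varphi\ge a+\tau\sqrt a$ there.

A parameter $\theta$ of $\Gamma_{k,\tau}^N$ assigns a vector $\tau\ge\theta_1\ge\cdots\ge\theta_k\ge0$ to each block. Let $\rho_\theta$ equal $(a+\theta_l\sqrt a)/w$ on the $l$-th bin of that block, and $\nu\varphi$ outside the blocks. Within a block, $\rho_\theta$ lies between the endpoint values of $\nu\varphi$. So $\rho_\theta$ is non-increasing, and $\rho_\theta/(\nu\varphi)\to1$ over $[0,Mh]$, uniformly in the point and in $\theta$. For large $n$ and all $\theta$, we therefore have
\[
m_\theta:=\int\rho_\theta\le(1-\epsilon/2)n,\qquad f_\theta:=\frac{\rho_\theta}{m_\theta}\le\frac f{1-\delta}.
\]
In particular, $f_\theta\in\cP$.

\emph{Step 4: two reductions.} All the numbers $a$ are of order $n^{2/3}$. By Lemma \ref{lem:equiv}, applied to each coordinate, $\Gamma_{k,\tau}^N$ reduces with overhead $o(N)$ to the family of laws of the $kN$ bin counts of $\Pi(\rho_\theta)$.

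This family in turn reduces to $\cP^{[n]}$. The encoder draws $S\sim\Poi(m_\theta)$ and sends it, at cost $O(\log n)$. If $S\le n$, the decoder outputs the bin counts of the first $S$ of its $n$ samples from $f_\theta$. If $S>n$, the encoder draws the counts conditionally on $S$ and sends them. This last step costs at most $2kN\,\E(\one\{S>n\}\log(S+2))=o(1)$, because $\PP(S>n)$ is exponentially small in $n$.

By Lemma \ref{lem:rules},
\[
N\bar\Phi(\Gamma_{k,\tau})\le\Phi(\Gamma_{k,\tau}^N)\le\Phi(\cP^{[n]})+o(n^{1/3}).
\]
Let $n\to\infty$, then $\epsilon\to0$ and $J'\to J(f)$, and take the supremum over $k,\tau$. This proves the lower bound. Since $\kappa_\Phi$ and $J^*$ are positive, Theorem \ref{thm:finite} now shows that both are finite.
\end{IEEEproof}

For the upper bound, we need a discrete version of $J$ that is controlled uniformly over $\cP$.

\begin{lem}\label{lem:dini}
Fix an integer $R\ge1$. For $h\in\{1,1/2,1/4,\ldots\}$, let
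\[
J_h(f)=\sum_{i=0}^{R/h-1}h^{1/3}\big(g(ih)-g((i+1)h)\big)^{2/3}.
\]
Then $\limsup_{h\to0}\sup_{f\in\cP}J_h(f)\le J^*$.
\end{lem}
\begin{IEEEproof}
By concavity, $J_{h/2}(f)\le J_h(f)$. Also, $J_h(f)=\int_0^Rs_h^{2/3}$, where $s_h$ is the step function of the difference quotients of $-g$. We have $s_h\to|g'|$ almost everywhere and $\int_0^Rs_h\le2\sqrt B$. The functions $s_h^{2/3}$ are thus uniformly integrable, and $J_h(f)\to\int_0^R|g'|^{2/3}\le J(f)$.

Now let $h_j\to0$ and $f_j\in\cP$ be such that $J_{h_j}(f_j)$ tends to the limit superior. By Helly's selection theorem, we may assume that $f_j\to f$ at every point. Bounded convergence and the common tail bound give $f\in\cP$. For each fixed $h$, we have $\lim_jJ_{h_j}(f_j)\le\lim_jJ_h(f_j)=J_h(f)$. Let $h\to0$.
\end{IEEEproof}

\begin{lem}\label{lem:upper}
We have $\limsup_nn^{-1/3}\Phi(\cP^{[n]})\le\kappa_\Phi J^*$.
\end{lem}
\begin{IEEEproof}
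By the last part of Lemma \ref{lem:rules}, it suffices to bound $\nu^{-1/3}\Phi(\Pi(\nu\cP))$ as $\nu\to\infty$. Fix integers $R,t_0\ge1$ and reals $A\ge1$, $\delta\in(0,1/2)$. Below we choose $k=2^{j_0}$ large in terms of $t_0,\delta$, and then $Z$ large in terms of $t_0,\delta,k$. None of these numbers depends on $\nu$ or $f$. Constants in $O(\cdot)$ depend only on $B,c,\lambda$.

Let $h$ be the power of two with $A\nu^{-1/3}\le h<2A\nu^{-1/3}$. Divide $[0,R)$ into the $M=R/h\le R\nu^{1/3}/A$ blocks $[ih,(i+1)h)$.

\emph{Step 1: the tail.} We have $Rf(R)\le2\int_{R/2}^Rf\le2^{1+\lambda}cR^{-\lambda}$. So the intensity $\nu f(R+\cdot)$ satisfies (\ref{eq:env}) with $x_0=R$, $K=\lceil1/\lambda\rceil$ and $m=2^{1+\lambda}c\nu R^{-\lambda}$. By Lemma \ref{lem:half}, the points in $[R,\infty)$ cost $O(R^{-\lambda/3}\nu^{1/3})$.

\emph{Step 2: a header.} For $0\le i\le M$, let $z_i=\lfloor\sqrt{\nu h}\,g(ih)\rfloor$. This sequence is non-increasing, and $z_0\le3\sqrt{AB}\,\nu^{1/3}$. The encoder sends $z_0$ and the successive differences. By Jensen's inequality, the cost is at most
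\[
2\log(z_0+2)+2M\log\left(2+\frac{z_0}M\right)=O\left(\frac RA\log(2+A)\,\nu^{1/3}\right)+o(\nu^{1/3}).
\]
Let $t_i=z_i-z_{i+1}+1$ for $0\le i<M$. The rescaled intensity of block $i$ lies between $z_{i+1}^2/4$ and $(z_{i+1}+t_i)^2/4$. Since $t_i\le\sqrt{\nu h}\,(g(ih)-g((i+1)h))+2$, we have
\begin{equation}
\sum_it_i^{2/3}\le\nu^{1/3}J_h(f)+2M.\label{eq:ti}
\end{equation}
From now on the header is fixed. Call block $i$ \emph{regular} if $t_i\le t_0$ and $z_{i+1}\ge Z$.

\emph{Step 3: irregular blocks.} Use the bisection scheme in each irregular block. The decoder knows $z_{i+1}/2$, which is within $1$ of $u$, and $v\le t_i/2$. By Theorem \ref{thm:unit}, the block costs $\lesssim t_i^{2/3}$.

Over the blocks with $t_i>t_0$, the sum of $t_i^{2/3}$ is at most $t_0^{-1/3}\sum_it_i\le t_0^{-1/3}(M+z_0)$. The other irregular blocks have $z_i<Z+t_0$, so their values $t_i-1$ sum to at most $Z+t_0$. The irregular blocks therefore cost
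\[
O\left(M+t_0^{-1/3}\sqrt A\,\nu^{1/3}+Z+t_0\right).
\]

\emph{Step 4: regular blocks.} Consider a regular block with rescaled intensity $\tilde\rho$. Let $t=t_i$ and $b=z_{i+1}^2/4$. If $Z\ge t_0/\delta$, then
\[
0\le\tilde\rho-b\le t\sqrt b+t^2/4\le(1+\delta)t\sqrt b.
\]
Split the intensity as
\[
\tilde\rho=(\delta b+\tilde\rho-\tilde\rho_{j_0})+(\tilde\rho_{j_0}-\delta b).
\]
By Lemma \ref{lem:fine}, the first part costs $\lesssim2^{-j_0/3}(1+2t_0/\sqrt\delta)$. Choose $j_0$ so that this cost is at most $1$.

The second part is constant on each of $k=2^{j_0}$ bins, so it suffices to generate the bin counts. They are independent Poisson variables with means $a+\theta_l\sqrt a$, where $a=(1-\delta)b/k$ is known to the decoder and
\[
\tau_t:=\frac{(1+\delta)t}{\sqrt{(1-\delta)k}}\ge\theta_1\ge\cdots\ge\theta_k\ge0.
\]
Since $a\ge Z^2/(8k)$, Lemma \ref{lem:equiv} lets us choose $Z$ so that, for every $t\le t_0$, these counts reduce to $\Gamma_{k,\tau_t}$ with overhead at most $1$.

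\emph{Step 5: combining the blocks.} Let $N_t$ be the number of regular blocks with $t_i=t$. Given the header, the whole process reduces to $\prod_{t=1}^{t_0}\Gamma_{k,\tau_t}^{N_t}$, with overhead at most $2M$ plus the costs in Steps 1 and 3. Only $t_0$ fixed Gaussian families occur, and $N_t\le M$. Hence, uniformly over the headers,
\begin{align*}
\Phi\left(\prod_t\Gamma_{k,\tau_t}^{N_t}\right)&\overset{(a)}\le\sum_tN_t\bar\Phi(\Gamma_{k,\tau_t})+o(\nu^{1/3})\\
&\overset{(b)}\le\kappa_\Phi\left(\frac{(1+\delta)^2}{1-\delta}\right)^{1/3}\sum_it_i^{2/3}+o(\nu^{1/3}),
\end{align*}
where $(a)$ uses subadditivity and the definition of $\bar\Phi$ as a limit, and $(b)$ uses the definition of $\kappa_\Phi$.

Add the overhead and the header by Lemma \ref{lem:rules}, and apply (\ref{eq:ti}) and Lemma \ref{lem:dini}. Since $\kappa_\Phi<\infty$, we obtain
\[
\limsup_{\nu\to\infty}\frac{\Phi(\Pi(\nu\cP))}{\nu^{1/3}}\le\kappa_\Phi J^*\left(\frac{(1+\delta)^2}{1-\delta}\right)^{1/3}+O\left(R^{-\lambda/3}+\frac RA\log(2+A)+\frac{\sqrt A}{t_0^{1/3}}\right).
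\]
Let $t_0\to\infty$, $A\to\infty$, $R\to\infty$ and $\delta\to0$, in this order.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:lower} and \ref{lem:upper} give $n^{-1/3}\Phi(\cP^{[n]})\to\kappa_\Phi J^*$, with both factors positive and finite. For $\Phi=\ell$, the first limit follows by (\ref{eq:kraft}).

For the second limit, let $\sC_n=\sC(\cP^{[n]})$. It suffices to recall the standard bounds
\[
\sC_n\le L_n^{\mathrm{cr}}(\cP)\le\sC_n+O(\log(\sC_n+2)).
\]
If $U$ is the common randomness, then under any finitely supported prior,
\[
\E(L(W))\ge H(W|U)\ge I(f;X_1,\ldots,X_n|U)\ge I(f;X_1,\ldots,X_n),
\]
since $U$ is independent of $f$. This is the lower bound.

For the upper bound, Kemperman's theorem \cite{kemperman} states that any family of finite capacity has a distribution $Q$ from which every member has relative entropy at most the capacity. Thus $D(P^{\otimes n}\|Q)\le\sC_n$ for all $P\in\cP$. In the Poisson functional representation \cite{sfrl}, the parties share an i.i.d. sequence from $Q$. The encoder selects an index $K$ such that the $K$-th term has law $P^{\otimes n}$ and $\E(\log K)\le D(P^{\otimes n}\|Q)+2$. Sending $K$ with the Elias delta code \cite{elias} gives the upper bound.

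The statement about the ratio now follows from Theorem \ref{thm:gap}.
\end{IEEEproof}

We finish by examining $J^*$ for the two continuous classes of \cite{choili}.

\begin{example}\label{exa:unit}
Consider the non-increasing pdfs over $[0,1]$ with $f(0)\le B$, where $B>3$. Choose $\alpha>0$ with
\[
B=\frac{\sinh^2\alpha\,\tanh\alpha}{\alpha-\tanh\alpha}.
\]
This is possible because the right side tends to $3$ as $\alpha\to0$, and to infinity as $\alpha\to\infty$. Then
\[
L_n=(\kappa+o(1))\,\alpha\left(\frac{4n}{\alpha-\tanh\alpha}\right)^{1/3}.
\]
To see this, let $\gamma>0$ satisfy $\gamma^2=4\tanh\alpha/(\alpha-\tanh\alpha)$, so that $2\sqrt B=\gamma\sinh\alpha$. Write $g=\gamma\sinh\psi$, where $\psi$ is non-increasing with values in $[0,\alpha]$. By H\"older's inequality and $\int g^2=4$,
\[
J(f)=\int_0^1|\psi'|^{2/3}(g^2+\gamma^2)^{1/3}\le\alpha^{2/3}(4+\gamma^2)^{1/3}=\alpha\left(\frac4{\alpha-\tanh\alpha}\right)^{1/3}.
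\]
Now take $\tanh\psi(x)=(1-x)\tanh\alpha$. Then $g^2+\gamma^2=\gamma^2|\psi'|/\tanh\alpha$, which has integral $\gamma^2\alpha/\tanh\alpha=4+\gamma^2$. So $g^2/4$ is a pdf in the class, and it attains equality.
\end{example}

\begin{example}
Consider the power law class with $Bc^{1/\lambda}\ge4$. Since $J$ is invariant under rescaling of $X$, we may take $c=1$ and $B\ge4$. The class then contains that of Example \ref{exa:unit}, in which $\alpha\gtrsim\log B$. Hence $J^*\gtrsim\log^{2/3}B$. It also contains $f(x)=\frac\lambda{1+\lambda}\min(1,x^{-1-\lambda})$, for which $J(f)=3(1+\lambda)^{1/3}\lambda^{-2/3}$. Undoing the rescaling, we get
\[
\lim_{n\to\infty}\frac{L_n}{n^{1/3}}\gtrsim\left(\log(2+Bc^{1/\lambda})+\frac1\lambda\right)^{2/3}.
\]
In this range, the dependence of (\ref{eq:new}) on $B$, $c$ and $\lambda$ is therefore optimal up to an absolute constant as $n\to\infty$.
\end{example}

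\section{Conclusion and Discussion}

For bounded non-increasing pdfs with a power law tail, $n$ exact samples can be generated from $O(n^{1/3})$ expected bits without common randomness. For every admissible class, the minimax length is asymptotic to $\kappa J^*n^{1/3}$. The class enters only through $J^*$, and the absence of common randomness multiplies the leading term by a universal factor greater than $1.19$.

Several questions remain. First, we have not evaluated $\kappa$ or $\kappa_0$, and we do not claim that our bound on their ratio is tight. Second, the scheme of Section \ref{sec:half} is explicit, but the schemes that approach $\kappa$ rely on near-optimal codes for products of Gaussian families, for which we give no efficient construction. Third, it would be interesting to find how the leading constant moves from $\kappa$ to $\kappa_0$ as the amount of common randomness grows.

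\end{document}
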